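# On separating nominator training rules with a single feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Hron, Krauth, Jordan and Kilbertus (2021) compared two ways of training the nominators of a two-stage recommender: on all feedback, or only on feedback about their own items. Their main theorem says that either rule can suffer linear regret on a problem where the other has sublinear regret, with both supervised and bandit feedback. We give a short proof using three items and one nominator feature. The training rule determines the sign of a single regression coefficient, and the sign determines the nominated item. Swapping two rewards then swaps which rule succeeds. One inequality handles both rules and both kinds of feedback, and no estimator has to be shown to converge.

## 1 Introduction

Large recommender systems commonly let several cheap *nominators* propose candidates, among which a more accurate *ranker* chooses [4]. A nominator can then be fitted to all the feedback the system collects ('training-on-all'), or only to the feedback on its own item pool ('training-on-own'). Hron et al. [8, Proposition 2] state that neither choice is safe: each can have linear regret where the other has sublinear regret.

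Their proof is the only one we know of. It uses two constructions for supervised feedback and a third for bandit feedback. The last has four items, four contexts, and a third nominator that is chosen separately for each rule. The analysis identifies the limit of a vector of ridge coefficients through two convergence lemmas. Because bandit data depend on the estimate itself, the second lemma assumes sublinear regret and is used in an argument by contradiction.

We avoid this feedback loop by making both items available to the nominator push its estimate in the same direction. Our contributions are:

1. We prove the theorem with one pair of instances and one argument for both setups (Section 3). The only probabilistic tools are Markov's inequality and the orthogonality of martingale differences.
2. We find the exact conditions under which the better rule has sublinear regret on these instances, and verify them for Greedy, UCB and other standard nominators (Appendix A). This also closes a gap in the sublinear half of the original bandit proof (Appendix B).

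## 2 Two-stage recommenders and their training rules

We use the model of [8]. A finite item set $\mathcal A$ is covered by nonempty pools $\mathcal A_1,\dots,\mathcal A_N$. In round $t$, a context $x_t=(x_{ta})_{a\in\mathcal A}$ is drawn from a fixed distribution, independently of the past. Nominator $n$ proposes $a_{n,t}\in\mathcal A_n$, and the ranker serves an item $a_t$ from $\mathcal C_t=\{a_{1,t},\dots,a_{N,t}\}$.

The rewards $r_{ta}$ lie in $[0,1]$. Conditionally on the past, the context, and the choices made in round $t$, their means are
$$\mu_{ta}=\langle\theta^\star,x_{ta}\rangle .$$
The noise is otherwise arbitrary. Let $a_t^\star$ and $\tilde a_t$ maximize $\mu_{ta}$ over $\mathcal A$ and $\mathcal C_t$ respectively. The two-stage regret splits into a nominator part and a ranker part:
$$
\mathrm R_T^{\mathtt{2s}}
=\underbrace{\sum_{t=1}^T (r_{ta_t^\star}-r_{t\tilde a_t})}_{\mathrm R_T^{\mathtt N}}
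+\underbrace{\sum_{t=1}^T (r_{t\tilde a_t}-r_{ta_t})}_{\mathrm R_T^{\mathtt R}} .
\tag{1}
$$
Both parts have nonnegative expectation. With $\rho_t:=\mu_{t\tilde a_t}-\mu_{ta_t}\ge0$, we have $\mathbb E[\mathrm R_T^{\mathtt R}]=\sum_{t\le T}\mathbb E[\rho_t]$.

After each round, the rewards of all items are revealed in the *supervised* setup, and only that of $a_t$ in the *bandit* setup. Nominator $n$ learns from a set of items $O_{n,t}$:

- under **training-on-all**, $O_{n,t}$ consists of all items whose rewards were revealed;
- under **training-on-own**, it consists of those among them that lie in $\mathcal A_n$.

The nominator sees a fixed subset $x_{n,ta}$ of the coordinates of $x_{ta}$. It scores item $a$ by $\langle\hat\theta_{n,t},x_{n,ta}\rangle$, where, for a fixed $\lambda\ge0$,
$$
\hat\theta_{n,t}=V_{n,t}^{-1}\sum_{i<t}\sum_{a\in O_{n,i}}x_{n,ia}\,r_{ia},
\qquad
V_{n,t}=\lambda I+\sum_{i<t}\sum_{a\in O_{n,i}}x_{n,ia}x_{n,ia}^\top .
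\tag{2}
$$
Any convention may be used while $V_{n,t}$ is singular. A nomination is *greedy* if it has the highest score in its pool.

## 3 Comparing training-on-own and training-on-all

Nominators may explore, so we need to measure how often they follow their scores. For each $n$, and each $a\in\mathcal A_n$ that is optimal with positive probability, put
$$
G_T(n,a):=\frac1T\sum_{t=1}^T\mathbb P\big(a_{n,t}\text{ is greedy}\mid a_t^\star=a\big).
$$

**Assumption 1** (as in [8]). *There is $\delta>0$ such that $\limsup_T G_T(n,a)\ge\delta$ for all such $(n,a)$.*

We call the nominators *asymptotically greedy* if $G_T(n,a)\to1$ for all such $(n,a)$.

**Proposition 1** ([8, Proposition 2]). *There are two distinct context distributions $P_{\rm own}$ and $P_{\rm all}$, with a common pool allocation and a common $\theta^\star$, such that the following holds in both the supervised and the bandit setup, for every $\lambda\ge0$ and every reward noise allowed in Section 2.*

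*(a) Training-on-own under $P_{\rm all}$, and training-on-all under $P_{\rm own}$, satisfy*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm R_T^{\mathtt{2s}}]}{T}>0$$
*for every ranker and all nominators obeying Assumption 1.*

*(b) Training-on-own under $P_{\rm own}$, and training-on-all under $P_{\rm all}$, satisfy $\mathbb E[\mathrm R_T^{\mathtt{2s}}]=o(T)$ if and only if $\mathbb E[\mathrm R_T^{\mathtt R}]=o(T)$ and the nominators are asymptotically greedy.*

The statement in [8] leaves the conditions for sublinear regret implicit, but no construction can do without some. The ranker condition is forced by (1). Assumption 1 is not enough for the nominators, since uniformly random nominators satisfy it and behave identically under both rules.

The conditions in (b) hold for the usual algorithms. The ranker faces a well-specified linear bandit, so LinUCB with a suitable confidence radius qualifies [1], as does a ranker that knows $\theta^\star$. Greedy nominators qualify by definition. Lemma 1 in Appendix A covers UCB, $\varepsilon$-greedy and SquareCB-type nominators.

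**Proof.** **(I) The instances.** Take $\mathcal A_1=\{1\}$ and $\mathcal A_2=\{2,3\}$. Let $x_{ta}=(\mu_{ta},z_a)$ and $\theta^\star=(1,0)$, and let the nominators see only $z_a$. Each distribution is uniform on two contexts, $u$ and $v$:

| | item 1 | item 2 | item 3 |
|---|:-:|:-:|:-:|
| feature $z_a$ | $-10$ | $1$ | $2$ |
| mean reward in $u$ | $1/5$ | $0$ | $0$ |
| mean reward in $v$, under $P_{\rm own}$ | $0$ | $1/5$ | $4/5$ |
| mean reward in $v$, under $P_{\rm all}$ | $0$ | $4/5$ | $1/5$ |

The first nominator has no choice to make. For the second, write $O_t=O_{2,t}$ and $V_t=V_{2,t}$. Equation (2) becomes
$$
\hat\theta_{2,t}=\frac{S_t}{V_t},\qquad S_t:=\sum_{i<t}D_i,\qquad D_i:=\sum_{a\in O_i}z_ar_{ia}.
$$
If $S_t\ne0$, then $V_t>0$. The unique greedy item is 3 when $S_t>0$, and 2 when $S_t<0$.

Suppose first that $\mathbb E[\mathrm R_T^{\mathtt R}]$ is not $o(T)$. Then (1) gives $\limsup_T\mathbb E[\mathrm R_T^{\mathtt{2s}}]/T>0$, as both (a) and (b) assert in this case. From now on, assume $\mathbb E[\mathrm R_T^{\mathtt R}]=o(T)$.

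**(II) The rule determines the sign.** Let $\sigma=+1$ for training-on-own and $\sigma=-1$ for training-on-all. We show that, under either distribution and whatever is nominated,
$$
\mathbb P(E_t)\to1,\qquad E_t:=\{\sigma S_t\ge t/20\}.
\tag{3}
$$

Let $\bar D_t:=\sum_{a\in O_t}z_a\mu_{ta}$. The best candidate has mean $1/5$ in $u$ and at least $1/5$ in $v$, and the reward of $a_t$ is revealed in both setups. This gives four bounds:

| rule | context | bound | reason |
|---|:-:|---|---|
| own | $u$ | $\sigma\bar D_t=0$ | items 2 and 3 have mean zero |
| own | $v$ | $\sigma\bar D_t\ge\mu_{ta_t}\ge\frac15-\rho_t$ | $z_2,z_3\ge1$, and item 1 has mean zero |
| all | $u$ | $\sigma\bar D_t\ge10\mu_{ta_t}=2-10\rho_t$ | only item 1 has nonzero mean |
| all | $v$ | $\sigma\bar D_t\ge-\mu_{t2}-2\mu_{t3}\ge-\frac95$ | item 1 has mean zero |

In every case $\sigma\bar D_t\ge g(x_t)-10\rho_t$, where $(g(u),g(v))$ equals $(0,\frac15)$ for training-on-own and $(2,-\frac95)$ for training-on-all. For both rules, $\mathbb E[g(x_t)]=\frac1{10}$. Summing over rounds,
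$$
\sigma S_t\ \ge\ \frac{t-1}{10}-10\sum_{i<t}\rho_i+\sum_{i<t}\xi_i,
\qquad
\xi_i:=g(x_i)-\tfrac1{10}+\sigma(D_i-\bar D_i).
\tag{4}
$$
The first sum is nonnegative and has mean $\mathbb E[\mathrm R_{t-1}^{\mathtt R}]=o(t)$. Each $\xi_i$ has mean zero given the earlier rounds, and $|\xi_i|\le15$. The $\xi_i$ are therefore orthogonal, and $\mathbb E|\sum_{i<t}\xi_i|\le15\sqrt t$. By Markov's inequality both sums are $o(t)$ in probability, which proves (3).

**(III) The sign determines the regret.** Let $b$ be the best item in $v$, so $b=3$ under $P_{\rm own}$ and $b=2$ under $P_{\rm all}$. The events $\{a_t^\star=b\}$ and $\{x_t=v\}$ coincide. The nominators lose nothing in $u$, and lose $3/5$ in mean in $v$ exactly when $a_{2,t}\ne b$. Hence
$$
\mathbb E[\mathrm R_T^{\mathtt N}]=\frac3{10}\sum_{t=1}^T\mathbb P(a_{2,t}\ne b\mid a_t^\star=b).
$$
On $E_t$, the greedy item is 3 for training-on-own and 2 for training-on-all. So on $E_t$, missing $b$ is the same as being greedy in case (a), and the same as not being greedy in case (b). Since $E_t$ is independent of $x_t$, equations (1) and (3) give
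$$
\frac{\mathbb E[\mathrm R_T^{\mathtt{2s}}]}{T}=o(1)+\frac3{10}\cdot
\begin{cases}
G_T(2,b)&\text{in case (a)},\\[2pt]
1-G_T(2,b)&\text{in case (b)}.
\end{cases}
\tag{5}
$$
In case (a), the limit superior is at least $3\delta/10$ by Assumption 1. In case (b), the right side tends to zero exactly when $G_T(2,b)\to1$. This is asymptotic greediness, because the only other relevant pair has $G_T(1,1)=1$. $\blacksquare$

The instances also recover the comparison with random recommendations made in [8]. The optimal policy earns $1/2$ per round in expectation, and a uniformly random item earns $1/5$. By (5), with Greedy nominators and a no-regret ranker, the wrong training rule has asymptotic regret $3/10$ per round, exactly that of uniform guessing.

Three items and two nominators are the fewest possible. With fewer of either, every pool is a singleton or all of $\mathcal A$, and the two rules produce the same nominations. Since our pools are disjoint, the bandit result also covers the variant of training-on-own in which nominator $n$ learns only when $a_t=a_{n,t}$.

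## 4 Other related work

**Two-stage systems.** The model, the decomposition (1) and the theorem are due to Hron et al. [8]. So is the idea of using an out-of-pool item with a negative feature to reverse a coefficient. The pools $\{1\},\{2,3\}$ appear there and in their earlier study of exploration [7]. Ma et al. [11] account for the ranker when training a nominator off-policy. Chapagain [3] shows that choosing a candidate generator by a proxy score can be arbitrarily suboptimal, a population-level result that does not compare our two rules.

**Misspecified bandits.** Ghosh et al. [6] show that misspecification can cause linear regret. Banerjee and Gopalan [2] describe instances in which least squares selects the optimal arm however the arms are sampled. Their introductory example has two arms with positive scalar features and positive rewards, so the fitted coefficient is always positive. Our second pool uses this mechanism. We combine it with the out-of-pool item, and charge any missing feedback to the ranker's regret in (4).

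**Pooling data.** The reversal of an association when groups are pooled is familiar from Simpson's paradox [12]. Li et al. [10] show that sharing data with an exploring algorithm can remove the linear regret of Greedy. That effect comes from exploration, whereas (3) holds however much the nominator explores.

## 5 Discussion

The separation depends only on the sign of the nominator's estimate. Once the nominator's own choices cannot change that sign in the long run, the proof needs just one property of the feedback: it includes the reward of the served item. This is why the supervised and bandit setups need no separate treatment.

Like the original theorem, the result concerns specially constructed instances and linear nominators. It does not say which rule is better on typical data.

## A Auxiliary lemma

The proof of Proposition 1 does not use this lemma. Its purpose is to check the nominator condition for algorithms that explore.

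**Lemma 1.** *Consider either instance, rule and setup of Proposition 1, and suppose $\mathbb E[\mathrm R_T^{\mathtt R}]=o(T)$. The following nominators are asymptotically greedy:*

1. *$\varepsilon_t$-greedy, with $\varepsilon_t\to0$;*
2. *UCB [9], which adds the bonus $\alpha_t|z_a|/\sqrt{V_t}$ to each score, with $0\le\alpha_t=o(\sqrt t)$;*
3. *the SquareCB selection rule [5], which picks the non-greedy one of two items with probability $1/(2+\gamma_t\Delta_t)$, where $\Delta_t$ is the score gap and $\gamma_t\to\infty$.*

**Proof.** The first case is immediate. Since $|z_a|r_{ta}\le z_a^2$ and $\sum_az_a^2=105$, on $E_t$ we have
$$t/20\le|S_t|\le V_t\le(\lambda+105)\,t .$$
Thus $\Delta_t=|S_t|/V_t\ge c:=1/(20(\lambda+105))$ on $E_t$. On this event the two UCB bonuses lie in $[0,2\alpha_t\sqrt{20/t}]$, so for large $t$ they differ by less than $c$ and UCB is greedy. On the same event, SquareCB is non-greedy with probability at most $1/(c\gamma_t)\to0$. The claim follows from (3) and the independence of $E_t$ and $x_t$. $\blacksquare$

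## B The original bandit construction

The bandit proof in [8] computes the limit of the estimate under the hypothesis of sublinear regret. This suffices for a contradiction, but not for establishing sublinear regret. That conclusion can in fact fail on the instance intended to favor training-on-own.

The instance has pools $\{1\}$, $\{2,3,4\}$ and $\{2\}$, and four equally likely contexts. In context $j$, only item $j$ has nonzero features and reward. The second nominator sees $(0,-1)$, $(1,0)$ and $(0,1)$ for items 2, 3 and 4 in their respective contexts, where their mean rewards are $7/8$, $1/6$ and $1$. Take noiseless rewards, $\lambda>0$, Greedy nominators trained on their own pools, and a ranker that always serves the best candidate.

With probability $1/4$, the first context is context 2. Item 2 is then served, and the second coordinate of the second nominator's estimate becomes negative. The matrix $V_{2,t}$ is diagonal, so this coordinate stays negative until item 4 is served in context 4. But in that context item 4 has a negative score while items 2 and 3 score zero, so it is never nominated there. Therefore
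$$\mathbb E[\mathrm R_T^{\mathtt{2s}}]\ge\frac{T-1}{16}.$$

This affects the construction only. The separation itself holds, by Proposition 1.
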